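# UNIFORM GAUSSIAN APPROXIMATION OF THE SEQUENTIAL ESTIMATE OF A MULTIPLE REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^p\times R$. Suppose that $X$ has a density $f$, and write $m(x)=E(Y\mid X=x)$ and $h=mf$. Fix a bounded probability density $k$ on $R^p$ with characteristic function $\phi$, and bandwidths $1\ge a_1\ge a_2\ge\cdots\to0$ such that

$$M_n=na_n^p\to\infty. \tag{1.1}$$

Ahmad and Lin (1976) introduced the sequential estimate $\hat m_n=\hat h_n/\hat f_n$ (with $0/0=0$), where

$$\hat f_n(x)=\frac1n\sum_{j=1}^n a_j^{-p}k\Big(\frac{x-X_j}{a_j}\Big),\qquad \hat h_n(x)=\frac1n\sum_{j=1}^n a_j^{-p}Y_jk\Big(\frac{x-X_j}{a_j}\Big). \tag{1.2}$$

Put $\bar f_n=E\hat f_n$, $\bar h_n=E\hat h_n$ and $\bar m_n=\bar h_n/\bar f_n$.

We shall use the following conditions. For some $\eta>0$ and $s>0$,

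$$\int\omega_\delta(u)\,du\le C\delta^\eta\quad(0<\delta\le1),\qquad\text{where }\ \omega_\delta(u)=\sup_{\|z\|<\delta}|k(u+z)-k(u)|; \tag{1.3}$$

$$\int_{\|t\|>R}|\phi(t)|^2dt\le CR^{-2s}\quad(R\ge1). \tag{1.4}$$

The moment condition is

$$E\Psi(Y)<\infty,\qquad \sup_u f(u)E(\Psi(Y)\mid X=u)<\infty, \tag{1.5}$$

in one of two cases, each with its own truncation level $\tau_n$:

(P) $\Psi(y)=(1+|y|)^\nu$ with $\nu>2$, and $\tau_n=n^{1/\nu}$;

(E) $\Psi(y)=e^{c_0|y|}$ with $c_0>0$, and $\tau_n=1+(2/c_0)\log n$.

Finally, $B\subset R^p$ is compact, and for the ratio $\hat m_n$ we require that

$$f\text{ is bounded away from zero on a neighbourhood of }B. \tag{1.6}$$

A normal kernel satisfies (1.3) and (1.4) for every $s$. A compactly supported Lipschitz kernel satisfies them with $s=1$. The kernels

$$k(u)=\text{const}\cdot(1-\|u\|^2)^\ell\,1(\|u\|<1),\qquad \ell\ge0, \tag{1.7}$$

satisfy them with $s=\ell+\frac12$; see (4.1). The values $\ell=0,1,2$ give the window, Epanechnikov and biweight kernels.

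The main result of Ahmad and Lin, their Theorem 5, is the joint asymptotic normality of $M_n^{1/2}(\hat m_n-m)$ at a fixed finite set of points. It assumes third moments and smoothness of $f$ and $h$, and gives no rate. Limit theorems at fixed points were later obtained for dependent data by Roussas and Tran (1992), Amiri (2012) and Huang, Chen and Wu (2014). Schafgans and Zinde-Walsh (2026) treat the non-sequential estimate under singular designs. Wegman and Davies (1979) used an almost sure invariance principle for sequential density estimates at a single point.

A stronger form of joint normality is a coupling of the whole error function with a Gaussian field. The best rates known to us concern non-sequential estimates. Up to logarithms, and for light-tailed $Y$, they are as follows. For $p=1$, constructions of the type of Komlós, Major and Tusnády (1975) give $M_n^{-1/2}$; see Mack and Silverman (1982). For general $p$, Rio (1994) obtained $M_n^{-1/(2p)}$ for density estimates. For Lipschitz kernels, Cattaneo and Yu (2025) obtained $M_n^{-1/\max(p,2)}$ for density estimates and $M_n^{-1/(p+2)}$ for regression estimates. Chernozhukov, Chetverikov and Kato (2014) approximate the supremum of the error, but not the error function itself.

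In this paper we approximate $\hat m_n$ at all points of $B$ and all sample sizes at once. Let

$$\kappa=\min\Big(\frac12,\frac sp\Big),\qquad \varepsilon_n=\big(M_n^{-\kappa}+\tau_nM_n^{-1/2}\big)\log^6n. \tag{1.8}$$

Under the above conditions, and if $\varepsilon_n\to0$, Theorem 3 provides a Gaussian field $G_n(x)$, indexed by $n$ and $x$, such that

$$\sup_{x\in B}\big|M_n^{1/2}\{\hat m_n(x)-\bar m_n(x)\}-G_n(x)\big|=O(\varepsilon_n)$$

with probability one (w.p. 1). No continuity of $f$ or $m$ is needed. In case (E), the regression exponent $1/(p+2)$ is thus raised to $1/\max(p,2)$ for compactly supported Lipschitz kernels, to $\min\{1/2,3/(2p)\}$ for the Epanechnikov kernel, and to $1/2$ in every dimension when $s\ge p/2$. The same rate holds in probability for the non-sequential estimate (Remark 2).

For $a_n=n^{-\gamma}$, the rate $\varepsilon_n$ is the best possible under (1.5), up to logarithms, for every kernel (1.7) and for every kernel with $s\ge p/2$. The power of the logarithm is not optimized. The requirement $\varepsilon_n\to0$ is stronger than (1.1), and is the price of uniformity.

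Section 2 contains a coupling inequality for sums of independent vectors in which the dimension enters only through its logarithm. It is applied to $\hat m_n$ in Section 3, and the lower bounds are proved in Section 4.

We write $|U|_r=(E|U|^r)^{1/r}$, and $\|A\|$ for the operator norm of a matrix. The positive constants $c,C$ may change from line to line. Two couplings on Polish spaces with a common marginal can be joined by regular conditional distributions; we call this gluing. Two known results are recorded for later use. The first is the matrix Bernstein inequality of Tropp (2012). The second follows from Dudley's entropy bound and Gaussian concentration; see Ledoux and Talagrand (1991).

**LEMMA A.** *Let $K_i$ be finitely many independent centered symmetric $d\times d$ matrices with $\|K_i\|\le b$ and $\|\sum EK_i^2\|\le\sigma^2$. Then*
$$P\Big(\Big\|\sum K_i\Big\|\ge t\Big)\le2d\exp\Big\{-\frac{t^2}{2\sigma^2+2bt/3}\Big\}.$$
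*Hence $\big|\,\|\sum K_i\|\,\big|_r\le C(\sigma r^{1/2}+br)$ for $r\ge\log(8d)$, with $C$ absolute.*

**LEMMA B.** *Let $\zeta$ be a centered Gaussian field on $B$ with $E\{\zeta(x)-\zeta(x')\}^2\le K\|x-x'\|^\eta$. Then $\zeta$ has a continuous version. Its oscillation on a set of diameter at most $\delta$ exceeds $(K\delta^\eta)^{1/2}(C+t)$ with probability at most $e^{-t^2/2}$, where $C=C(p,\eta)$.*

*In particular, by covering $B$: if $\operatorname{Var}\zeta(x)\le1$ and $K$ is at most a fixed power of $n\ge2$, then $\sup_B|\zeta|\le C\log^{1/2}n$ with probability at least $1-n^{-2}$.*

## 2. Gaussian approximation of a sum of independent vectors.

For a sum of $n$ independent, identically distributed, centered vectors in the unit ball of $R^d$, Zhai (2018) and Eldan, Mikulincer and Zhai (2020) constructed Gaussian couplings with Euclidean error of order $d^{1/2}$, up to logarithms of $n$. We need an error of logarithmic size in each direction. We use the martingale construction of the latter paper. The additional ingredient is the following bound in operator norm. All constants in this section are absolute.

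**LEMMA 1.** *Let $e_1,\dots,e_n$ be independent random vectors in $R^d$ with $\|e_i\|\le1$. Put $A=\sum e_ie_i'$ and $\bar A=EA$. For $r\ge\log(8nd)$,*
$$\big|\,\|A^{1/2}-\bar A^{1/2}\|\,\big|_r\le Cr^{3/2}.$$

PROOF. For $\lambda>0$ let $V=(\bar A+\lambda I)^{-1/2}$, $K_i=Ve_ie_i'V$ and $\Delta_\lambda=\sum(K_i-EK_i)$. We have $0\le K_i\le\lambda^{-1}I$ and $\sum EK_i^2\le\lambda^{-1}\sum EK_i\le\lambda^{-1}I$. Lemma A gives

$$\big|\min(1,2\|\Delta_\lambda\|)\big|_r\le C(r/\lambda)^{1/2} \tag{2.1}$$

for $\lambda\ge r$, and for $\lambda<r$ this inequality is trivial.

Consider
$$Q_\lambda=(\bar A+\lambda I)^{-1}-(A+\lambda I)^{-1}=V\{I-(I+\Delta_\lambda)^{-1}\}V.$$
The first expression has norm at most $1/\lambda$. The second has norm at most $2\|\Delta_\lambda\|/\lambda$ when $\|\Delta_\lambda\|\le1/2$. Thus $\|Q_\lambda\|\le\lambda^{-1}\min(1,2\|\Delta_\lambda\|)$. The resolvent identity also gives $\|Q_\lambda\|\le\|A-\bar A\|/\lambda^2\le n/\lambda^2$.

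From $x^{1/2}=\pi^{-1}\int_0^\infty\lambda^{-1/2}x(x+\lambda)^{-1}d\lambda$ we obtain
$$A^{1/2}-\bar A^{1/2}=\frac1\pi\int_0^\infty\lambda^{1/2}Q_\lambda\,d\lambda.$$
By Minkowski's inequality and (2.1), the norm to be estimated is at most
$$\int_0^1\lambda^{-1/2}d\lambda+Cr^{1/2}\int_1^{n^2}\frac{d\lambda}\lambda+n\int_{n^2}^\infty\lambda^{-3/2}d\lambda\le4+Cr^{1/2}\log n.\qquad\square$$

The next lemma is a vector form of the embedding by binary splitting of Dubins (1968).

**LEMMA 2.** *Let $\xi$ be a centered random vector with finitely many values and $\|\xi\|\le1$. Given a real Brownian motion $w$, there are a stopping time $T$ and a predictable vector process $e(t)$ with $\|e(t)\|=1(0<t\le T)$ such that $\int_0^\infty e\,dw$ has the law of $\xi$ and $P(T\ge t)\le2^{1-t/2}$.*

PROOF. List the values of $\xi$, and reveal successively whether $\xi$ equals the first, the second, and so on. The conditional means form a finite martingale from $0$ to $\xi$. Given the past, each nontrivial step has two possible values $b_1e$ and $-b_2e$, where $\|e\|=1$ and $b_1,b_2>0$.

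Realize this step by integrating the constant vector $e$ against $w$ until the increment of $w$ leaves $(-b_2,b_1)$. The exit probabilities are correct, since both two-point laws have mean zero. Let $T$ be the total duration of the steps.

The martingale $U_t=\int_0^te\,dw$ stays in the convex hull of the values of $\xi$. Hence
$$E\{(T-t)_+\mid\mathcal F_t\}=E\{\|U_\infty\|^2-\|U_t\|^2\mid\mathcal F_t\}\le1.$$
Markov's inequality gives $P(T>t+2)\le\frac12P(T>t)$, and the tail bound follows. $\square$

**THEOREM 1.** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $R^d$ with $\|\xi_i\|\le b$. Their sum $S$ can be coupled with a centered normal vector $Z$ of the same covariance so that, for every $\theta\in R^d$ and $r\ge\log(8nd)$,*

$$|\theta'(S-Z)|_r\le Cb\|\theta\|r^3. \tag{2.2}$$

PROOF. Take $b=1$, and suppose first that each $\xi_i$ has finitely many values. Apply Lemma 2 with independent Brownian motions $w_1,\dots,w_n$, obtaining independent pairs $(e_i,T_i)$. Adjoin $d$ further independent Brownian motions to form a Brownian motion $w$ in $R^{n+d}$.

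Let $E_t$ be the $d\times n$ matrix with columns $e_i(t)$. Put $A_t=E_tE_t'$, let $\bar A_t$ be its expectation, and let $\Pi_t$ be the orthogonal projection on the range of $A_t$. With $+$ denoting the Moore–Penrose inverse, define the predictable $d\times(n+d)$ matrix
$$O_t=\big[(A_t^{1/2})^+E_t,\ I-\Pi_t\big].$$
Then $O_tO_t'=I$ and $A_t^{1/2}O_t=[E_t,0]$. By Lévy's characterization, $W=\int O\,dw$ is a standard Brownian motion in $R^d$. Set
$$S=\sum_i\int_0^\infty e_i\,dw_i=\int_0^\infty A_t^{1/2}dW_t,\qquad Z=\int_0^\infty\bar A_t^{1/2}dW_t.$$
Since $\bar A_t$ is nonrandom, $Z$ is normal. Its covariance $\int_0^\infty\bar A_t\,dt$ equals that of $S$.

Put $D_t=\|A_t^{1/2}-\bar A_t^{1/2}\|$. For fixed $t$ the vectors $e_i(t)$ are independent, so $|D_t|_r^2\le Cr^3$ by Lemma 1. Also $\|A_t\|\le n\,1(\max_i T_i\ge t)$, and therefore
$$\|\bar A_t\|^{1/2}\le\big|\,\|A_t\|^{1/2}\big|_r\le n^{1/2}(2n\,2^{-t/2})^{1/r}\le Cn^{1/2}2^{-t/(2r)}.$$
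Splitting the following integral at $t=r\log_2(2n)\le2r^2$, we get
$$\int_0^\infty|D_t|_r^2\,dt\le C\int_0^\infty\min(r^3,n2^{-t/r})\,dt\le Cr^5.$$

The variable $\theta'(S-Z)$ is the terminal value of a continuous martingale with quadratic variation at most $\|\theta\|^2\int D_t^2dt$. For continuous martingales and $r\ge2$, the Burkholder–Davis–Gundy inequality in $L^r$ holds with constant $Cr^{1/2}$ (Davis, 1976). Together with Minkowski's inequality, it yields
$$|\theta'(S-Z)|_r\le Cr^{1/2}\|\theta\|\Big(\int_0^\infty|D_t|_r^2dt\Big)^{1/2}\le C\|\theta\|r^3.$$

In general, replace each $\xi_i$ by its conditional means on finite partitions of the unit ball with mesh tending to zero. The resulting pairs $(S,Z)$ are tight. Any weak limit has the required marginals and satisfies (2.2) by Fatou's lemma. $\square$

## 3. Joint approximation of the regression estimate at all points and all sample sizes.

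Let $\beta_1,\beta_2,\dots$ be independent centered Gaussian processes, indexed by the functions $\psi$ with $E\psi^2(X,Y)<\infty$, such that
$$E\beta_j(\psi)\beta_j(\psi^*)=\operatorname{cov}\{\psi(X,Y),\psi^*(X,Y)\}.$$
Each $\beta_j$ is linear in $\psi$ and is generated by a sequence of standard normal variables. For $v=0,1$ put $k^v_{j,x}(u,y)=y^vk((x-u)/a_j)$, and define

$$F_n(x)=\frac{M_n^{1/2}}n\sum_{j=1}^na_j^{-p}\beta_j(k^0_{j,x}),\qquad H_n(x)=\frac{M_n^{1/2}}n\sum_{j=1}^na_j^{-p}\beta_j(k^1_{j,x}),$$

$$G_n(x)=\{H_n(x)-\bar m_n(x)F_n(x)\}/\bar f_n(x). \tag{3.1}$$

Thus $(F_n,H_n)$ has exactly the covariances of $M_n^{1/2}(\hat f_n,\hat h_n)$, jointly in $n$ and $x$.

Condition (1.3) and the boundedness of $k$ imply $\|k(\cdot+z)-k\|_2^2\le C\|z\|^\eta$ for all $z$. With (1.5) this gives

$$E\beta_j(k^v_{j,x})^2\le Ca_j^p,\qquad E\beta_j(k^v_{j,x}-k^v_{j,x'})^2\le Ca_j^p(\|x-x'\|/a_j)^\eta. \tag{3.2}$$

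We always take versions that are continuous in $x$.

We begin with a block of observations whose bandwidths are comparable.

**LEMMA 3.** *Assume (1.3)–(1.5). Let $N\ge2$, $a\le1$ and $M=Na^p\ge1$. Let $I$ consist of at most $N$ consecutive indices, with $a/2\le a_j\le a$ for $j\in I$. Put*
$$L=\log N,\qquad \tau=\tau_{2N},\qquad \rho=M^{1/2-\kappa}+\tau,\qquad \psi^v_{j,x}=(a/a_j)^pk^v_{j,x},$$
$$\Lambda_j(\psi)=\psi(X_j,Y_j)-E\psi(X,Y)-\beta_j(\psi).$$
*There is a coupling of $(X_j,Y_j)_{j\in I}$ with $(\beta_j)_{j\in I}$ such that*
$$\max_{v=0,1}\ \max_{n\in I}\ \sup_{x\in B}\Big|\sum_{j\in I,\,j\le n}\Lambda_j(\psi^v_{j,x})\Big|\le C\rho L^5$$
*on the event $\{\max_I|Y_j|\le\tau\}$, apart from a set of probability at most $CN^{-2}$. The constant $C$ does not depend on $N$, $a$, $I$ or the bandwidths.*

PROOF. Decreasing $s$ if necessary, assume $s\le p/2$, so that $\kappa=s/p$. Relabel $I$ as an initial segment of $\{1,\dots,N\}$. A bound will be said to hold *with high probability* if the part of $\{\max_I|Y_j|\le\tau\}$ on which it fails has probability at most $CN^{-2}$.

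*Step 1: reduction to a finite set.* Let $\delta=N^{-2-1/\eta}$. Since $a_j\ge N^{-2}$, we have $N(\delta/a_j)^\eta\le1$. Cover $B$ by at most $C\delta^{-p}$ open balls of radius $\delta$, whose centers form a set $B_0\subset B$. For $x$ in the ball about $x_0$,
$$|\psi^v_{j,x}-\psi^v_{j,x_0}|(u,y)\le2^p|y|^v\,\omega_{\delta/a_j}((x_0-u)/a_j).$$
By (1.3) and (1.5), the expectations of the right sides have sum at most $C$.

The variables $\omega_{\delta/a_j}((x_0-X_j)/a_j)$ are independent, nonnegative and bounded, and their total mean is at most $C$. By Bernstein's inequality, their sum is at most $CL$ for all $x_0\in B_0$, with high probability. By (3.2) and Lemma B, with high probability every Gaussian partial sum oscillates by at most $CL^{1/2}$ on every ball.

Replacing $B$ by $B_0$ therefore costs at most $C\tau L$. The number $d$ of remaining triples $(v,n,x)$ satisfies $\log d\le CL$.

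*Step 2: decomposition.* Fix a real Schwartz function $\chi$ whose Fourier transform lies in $[0,1]$, equals $1$ for $\|t\|\le1$ and vanishes for $\|t\|\ge2$. Let $k_R$ be the convolution of $k$ with $R^p\chi(R\,\cdot)$. By (1.4),

$$\|k_R\|_\infty\le C,\qquad\|k-k_R\|_2^2\le CR^{-2s}\qquad(R\ge1). \tag{3.3}$$

We let the cut-off depend on the response. Let $R(y)$ be the least of the numbers $1,2,4,\dots$ such that $R(y)^p\ge M/\Psi(y)$. It takes at most $CL$ values, none exceeding $2N$. We claim that

$$(1+|y|)R(y)^{p/2-s}\le C\rho\qquad(|y|\le\tau). \tag{3.4}$$

This is clear if $R(y)=1$ or $s=p/2$. Otherwise $\Psi(y)<M$, and the left side is at most $C(1+|y|)\{M/\Psi(y)\}^{1/2-\kappa}$. In case (E) this is at most $CM^{1/2-\kappa}$. In case (P) it is a multiple of a power of $1+|y|\in[1,M^{1/\nu}]$. Its values at the two endpoints are $CM^{1/2-\kappa}$ and $CM^{1/\nu}\le C\tau$. This proves (3.4).

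Write $\psi^v_{j,x}=\psi_j^{(1)}+\psi_j^{(2)}+\psi_j^{(3)}$, where the three terms are obtained by replacing $k$ with, respectively,
$$1(|y|\le\tau)\,k_{R(y)},\qquad1(|y|\le\tau)\,(k-k_{R(y)}),\qquad1(|y|>\tau)\,k.$$

*Step 3: the second and third terms.* These are small under any coupling. If $R(y)=R$ and $|y|\le\tau$, then (3.4) gives
$$y^{2v}\le C\rho^2R^{2s-p}\le C\rho^2R^{2s}\Psi(y)/M.$$
By (1.5) and (3.3), each value of $R$ therefore contributes at most $C\rho^2/N$ to $E(\psi_j^{(2)})^2$. Thus $\sum_jE(\psi_j^{(2)})^2\le C\rho^2L$, while $|\psi_j^{(2)}|\le C\tau$. Bernstein's inequality and the normal tail bound show that $|\sum_{j\le n}\Lambda_j(\psi_j^{(2)})|\le C\rho L$ for all triples, with high probability.

In both cases (P) and (E),
$$f(u)E\{Y^21(|Y|>\tau)\mid X=u\}\le C\tau^2/N.$$
Hence $\sum_jE|\psi_j^{(3)}|\le C\tau$ and $\sum_jE(\psi_j^{(3)})^2\le C\tau^2$. Moreover $\psi_j^{(3)}(X_j,Y_j)=0$ when $|Y_j|\le\tau$. So $|\sum_{j\le n}\Lambda_j(\psi_j^{(3)})|\le C\tau L^{1/2}$ for all triples, with high probability.

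*Step 4: coupling of the first term.* Let $\mathcal H_0$ be the Hilbert space of real square integrable functions $g$ on $R^p$ whose Fourier transform $\tilde g$ vanishes for $\|t\|>8N$, with
$$\|g\|_{\mathcal H_0}^2=\int(1+\|t\|)^p|\tilde g(t)|^2dt.$$
Since $\int_{\|t\|\le8N}(1+\|t\|)^{-p}dt\le CL$, Fourier inversion and Schwarz's inequality show that evaluation at a point has norm at most $CL^{1/2}$.

For $1\le R\le2N$, the function $z\mapsto k_R((az-u)/a_j)$ belongs to $\mathcal H_0$. Applying (1.4) on dyadic shells, we see that its squared norm is at most
$$C\int_{\|t\|\le2R}(1+\|t\|)^p|\phi(t)|^2dt\le CLR^{p-2s}.$$
By (3.4), the random function
$$g_j^v(z)=(a/a_j)^pY_j^v1(|Y_j|\le\tau)\,k_{R(Y_j)}((az-X_j)/a_j)$$
thus has norm at most $C\rho L^{1/2}$. Its value at $z=x/a$ is $\psi_j^{(1)}(X_j,Y_j)$.

To treat all partial sums together, we factor them through dyadic intervals. This device is familiar in discrepancy theory; see Matoušek, Nikolov and Talwar (2020). Let $\mathcal H$ be the direct sum of copies of $\mathcal H_0$ indexed by pairs $(v,J)$, where $J$ is a dyadic interval of integers contained in $\{1,\dots,N\}$. Let $\xi_j\in\mathcal H$ have components $1(j\in J)(g_j^v-Eg_j^v)$. The $\xi_j$ are independent and centered. Each $j$ lies in at most $CL$ intervals, so $\|\xi_j\|\le C\rho L$.

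The set $\{1,\dots,n\}$ is a disjoint union of at most $CL$ dyadic intervals $J$. Let $\theta_{v,n,x}\in\mathcal H$ represent the sum of the evaluations at $x/a$ of the corresponding components $(v,J)$. Then $\|\theta_{v,n,x}\|\le CL$ and
$$\Big\langle\theta_{v,n,x},\sum_{j\in I}\xi_j\Big\rangle=\sum_{j\le n}\{\psi_j^{(1)}(X_j,Y_j)-E\psi_j^{(1)}\}.$$

Project the $\xi_j$ on the span of these $d$ vectors, and apply Theorem 1 with $r=\log(8N^2d)\le CL$. By Markov's inequality,
$$\max_{v,n,x}|\langle\theta_{v,n,x},S-Z\rangle|\le C\rho L\cdot L\cdot L^3$$
outside a set of probability at most $de^{-r}\le N^{-2}$.

The centered normal vectors $(\langle\theta_{v,n,x},Z\rangle)_{v,n,x}$ and $(\sum_{j\le n}\beta_j(\psi_j^{(1)}))_{v,n,x}$ have the same covariance. We may therefore glue the observations to $S$, and the $\beta_j$ to $Z$, so that these two vectors coincide. Steps 1 and 3 complete the proof. $\square$

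**THEOREM 2.** *Assume (1.1) and (1.3)–(1.5). The sequences $(X_j,Y_j)$ and $(\beta_j)$ can be defined on one probability space so that, w.p. 1,*
$$\sup_B|M_n^{1/2}(\hat f_n-\bar f_n)-F_n|+\sup_B|M_n^{1/2}(\hat h_n-\bar h_n)-H_n|=O(\varepsilon_n).$$

PROOF. Partition the positive integers into the nonempty blocks
$$\{j:\ N\le j<2N,\ a/2<a_j\le a\},\qquad N=2^i,\quad a=2^{-l},\quad i,l\ge0.$$
These are intervals, and $i+l$ increases from each block to the next. By (1.1), all but finitely many blocks have $Na^p\ge1$, and at most $C\log n$ blocks meet $\{1,\dots,n\}$.

Use the coupling of Lemma 3 independently on the blocks to which it applies, and any coupling on the others. The exceptional probabilities are summable, and $\sum_jP(|Y_j|>\tau_j)<\infty$ by (1.5). By the Borel–Cantelli lemma, w.p. 1 the bound of Lemma 3 holds on all but finitely many blocks.

Consider $\sum_{j\le n}a_j^{-p}\Lambda_j(k^v_{j,x})$. The finitely many exceptional blocks contribute $O(1)$, uniformly on $B$. Any other block meeting $\{1,\dots,n\}$ has $N\le n$ and $a\ge a_n$, so it contributes at most
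$$Ca^{-p}\{(Na^p)^{1/2-\kappa}+\tau_{2N}\}\log^5N\le Ca_n^{-p}(M_n^{1/2-\kappa}+\tau_n)\log^5n.$$
Sum over the blocks and multiply by $M_n^{1/2}/n=a_n^pM_n^{-1/2}$. $\square$

The main theorem follows by linearizing the ratio.

**THEOREM 3.** *Assume (1.3)–(1.6) and $\varepsilon_n\to0$. On the probability space of Theorem 2,*
$$\sup_{x\in B}\big|M_n^{1/2}\{\hat m_n(x)-\bar m_n(x)\}-G_n(x)\big|=O(\varepsilon_n)\qquad w.p.\ 1.$$

PROOF. By (1.5), (1.6) and $a_j\to0$, for large $n$ the function $\bar f_n$ is bounded away from zero on $B$, and $\bar m_n$ is bounded there. By (3.2) and the monotonicity of the bandwidths, $F_n$ and $H_n$ have bounded variances. Lemma B gives

$$P\Big\{\sup_B(|F_n|+|H_n|)>C\log^{1/2}n\Big\}\le2n^{-2}. \tag{3.5}$$

Hence, w.p. 1 and uniformly on $B$, both $\hat f_n-\bar f_n$ and $\hat h_n-\bar h_n$ are $O((M_n^{-1}\log n)^{1/2})$, which tends to zero. It follows that

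$$M_n^{1/2}(\hat m_n-\bar m_n)=M_n^{1/2}\,\frac{(\hat h_n-\bar h_n)-\bar m_n(\hat f_n-\bar f_n)}{\bar f_n}+O(M_n^{-1/2}\log n), \tag{3.6}$$

because the identity is exact with $\hat f_n$ in the denominator. Now apply Theorem 2. $\square$

The same construction gives a rate of normal approximation at any number of points, however close together they lie.

**COROLLARY.** *Assume the conditions of Theorem 3 in case (E), and suppose that $\liminf_n\inf_B\operatorname{Var}G_n(x)>0$. Then for all large $n$, all $q\ge1$, all $x_1,\dots,x_q\in B$ and all rectangles $D\subset R^q$,*
$$\Big|P\big\{\big(M_n^{1/2}(\hat m_n-\bar m_n)(x_i)\big)_{i\le q}\in D\big\}-P\big\{(G_n(x_i))_{i\le q}\in D\big\}\Big|\le C\varepsilon_n\log^{1/2}(2q).$$

PROOF. For the given $n$, apply Lemma 3 with $N=n$ to the $O(\log n)$ nonempty blocks $\{j\le n:2^{-l-1}<a_j\le2^{-l}\}$. In case (E), $nP(|Y|>\tau_{2n})\le C/n$. The two preceding proofs, with (3.5), show that the supremum in Theorem 3 is at most $C\varepsilon_n$ outside a set of probability $C/n\le C\varepsilon_n$.

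Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017) states that a centered normal vector $Z$ in $R^d$ with all variances at least $\sigma^2$ satisfies
$$P(Z\le z+\delta)-P(Z\le z)\le\delta\sigma^{-1}\{(2\log d)^{1/2}+2\}.$$
Apply it to the $2q$ variables $\pm G_n(x_i)$. $\square$

## 4. Lower bounds for the rate of approximation.

Throughout this section $a_n=n^{-\gamma}$ with $0<\gamma<1/p$, $X$ is uniform on $[-2,2]^p$, and $B=[-1,1]^p$. The response $Y$ is symmetric and independent of $X$, so that $\bar m_n=m=0$.

There are two obstacles to a better coupling. The estimate jumps when an observation arrives, and within one window it is determined by only about $M_n$ observations. The first is the classical obstacle for partial sums. The second leads to a bound of the kind found by Beck (1985) for the empirical process indexed by balls.

For the kernel (1.7), with $s=\ell+\frac12$, the standard Bessel formula and its asymptotic expansion give

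$$\phi(t)=c_1\|t\|^{-p/2-\ell}J_{p/2+\ell}(\|t\|)=c_2\|t\|^{-s-p/2}\{\cos(\|t\|-\vartheta)+O(\|t\|^{-1})\}, \tag{4.1}$$

where $c_1,c_2>0$ and $\vartheta$ are constants.

**LEMMA 4.** *Let $k$ be given by (1.7) and let $Y=\pm1$. Put $Q=[-4,4]^p$ and $\zeta(z)=H_n(a_nz)$ for $z\in Q$. There is $c>0$ such that, for all large $n$, all integers $J\ge1$ and all $g\in L^2(Q)$,*
$$P\{\|\zeta-g\|_{L^2(Q)}\le cJ^{-s/p}\}\le e^{-J/4}.$$

PROOF. Put $b_j=a_j/a_n$ and $g_{b,w}(z)=k((z-w)/b)$. For large $n$, the covariance of $\zeta$ is
$$\frac{4^{-p}}n\sum_{j=1}^nb_j^{-2p}\int g_{b_j,w}(z)g_{b_j,w}(z')\,dw.$$
For $j\ge n/2$ we have $1\le b_j\le2$. Hence every subspace $\mathcal E\subset L^2(Q)$ of dimension at most $J$ satisfies

$$E\operatorname{dist}^2(\zeta,\mathcal E)\ge c\inf_{1\le b\le2}\int_{[-2,2]^p}\operatorname{dist}^2(g_{b,w},\mathcal E)\,dw. \tag{4.2}$$

Regard $Q$ as a torus. For $w\in[-2,2]^p$ the function $g_{b,w}$ is supported in $Q$, so it is the torus translate of $g_{b,0}$ by $w$. Let $\mathcal E^*$ be the sum of the translates of $\mathcal E$ by the vectors in $\{0,4\}^p$. Its dimension is at most $2^pJ$. The integral in (4.2) is at least $2^{-p}$ times the integral, over all torus translates of $g_{b,0}$, of the squared distance to $\mathcal E^*$.

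The second moment operator of these translates is a convolution, with eigenvalues $b^{2p}|\phi(bt)|^2$, $t\in(\pi/4)Z^p$. The last integral is therefore at least the sum of these eigenvalues with the largest $2^pJ$ omitted.

For large $R$ there are at least $cR^p$ lattice points with $R\le\|t\|\le2R$ and $t_1\ge\|t\|/2$. Increasing $t_1$ by $\pi/4$ at such a point increases $b\|t\|$ by an amount between $\pi/8$ and $\pi/2$. At one of the two points, $|\cos(b\|t\|-\vartheta)|\ge\sin(\pi/16)$. By (4.1), at least $cR^p$ eigenvalues exceed $cR^{-2s-p}$, uniformly in $b$. Taking $R$ to be a large multiple of $J^{1/p}$, we find that (4.2) is at least $V=cJ^{-2s/p}$.

Thus the covariance eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\zeta$ satisfy $\sum_{i>J}\mu_i\ge V$. Put $\lambda=J/V$. Then $\sum_i\min(\lambda\mu_i,1)\ge J$: use the first $J$ terms if $\lambda\mu_J\ge1$, and the remaining terms otherwise. Since $\log(1+2u)\ge\min(u,1)$ for $u\ge0$,
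$$P(\|\zeta\|^2\le V/4)\le e^{J/4}\prod_i(1+2\lambda\mu_i)^{-1/2}\le e^{-J/4}.$$
By Anderson's inequality, a translated ball has no greater probability. $\square$

**THEOREM 4.** *In the setting of this section, let the observations and a field with the law of $(G_n)$ be defined on a common probability space in any way. Put $\Delta_n=\sup_B|M_n^{1/2}\hat m_n-G_n|$.*

*(a) Let $k$ satisfy (1.3) and (1.4). In either case (P) or (E), if $\varepsilon_n\to0$, there is a law of $Y$ satisfying (1.5) for which every such construction has*
$$\limsup_{n\to\infty}\frac{\Delta_n\log n}{\tau_nM_n^{-1/2}}>0\qquad w.p.\ 1.$$

*(b) Let $k$ be given by (1.7) with $s=\ell+\frac12<p/2$, and let $Y=\pm1$. For some $c>0$,*
$$P\{\Delta_n\ge c(M_n\log n)^{-s/p}\}\to1.$$

PROOF. (a) In case (E) take $Y=\pm1$. In case (P) take $P(|Y|>t)=t^{-\nu}(1+\log t)^{-2}$ for $t\ge1$. Then (1.5) holds. By the second Borel–Cantelli lemma, w.p. 1 there are infinitely many $n$ with

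$$X_n\in[-\tfrac12,\tfrac12]^p,\qquad|Y_n|\ge c\tau_n/\log n. \tag{4.3}$$

The proof of Theorem 3 shows that, w.p. 1 and uniformly on $B$, $\hat m_n\to0$ and $\hat f_n$ is eventually bounded above and away from zero. These are properties of the sample alone. From (1.2),
$$\hat m_n(x)-\hat m_{n-1}(x)=\frac{k((x-X_n)/a_n)\{Y_n-\hat m_{n-1}(x)\}}{M_n\hat f_n(x)}.$$
Choose $u_0$ with $k(u_0)>0$ and put $x=X_n+a_nu_0$. For large $n$ satisfying (4.3), we obtain
$$\sup_B|\hat m_n-\hat m_{n-1}|\ge\frac{c\tau_n}{M_n\log n}.$$

On the Gaussian side, let
$$\Gamma_n=M_n^{-1/2}G_n=(n\bar f_n)^{-1}\sum_{j\le n}a_j^{-p}\beta_j(k^1_{j,\cdot}).$$
Here $n\bar f_n\ge cn$ on $B$ for large $n$, and the increments of $n\bar f_n$ are bounded. By (3.2), (3.5) and Lemma B, w.p. 1,
$$\sup_B|\Gamma_n-\Gamma_{n-1}|=O(n^{-1}a_n^{-p/2}\log^{1/2}n)=o(M_n^{-1}).$$
The triangle inequality gives $M_n^{-1/2}\Delta_n+M_{n-1}^{-1/2}\Delta_{n-1}\ge c\tau_n/(M_n\log n)$ infinitely often. This proves (a).

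(b) The function $z\mapsto M_n^{1/2}\hat h_n(a_nz)$ on $Q$ depends only on the triples $(j,X_j,Y_j)$ with $j\le n$ and $\|X_j\|\le(1+4p^{1/2})a_j$. Their number has mean and variance at most $C\sum_{j\le n}a_j^p\le CM_n$. With probability tending to one, it is therefore at most $C_1M_n$.

Round these $X_j$ to a grid of mesh $n^{-A}$. By the $L^2$ translation bound preceding (3.2), this changes the function by at most $1/n$ in $L^2(Q)$, provided the constant $A$ is large. Each rounded triple has at most $Cn^{1+Ap}$ possible values. So there is a nonrandom set $\mathcal N\subset L^2(Q)$, with $\log|\mathcal N|\le CM_n\log n$, that lies within $1/n$ of this function with probability tending to one.

Apply Lemma 4 to every $g\in\mathcal N$, with $J$ the integer part of a sufficiently large multiple of $M_n\log n$. With probability tending to one, $\zeta$ is at distance at least $c(M_n\log n)^{-s/p}$ from $\mathcal N$. Consequently, under any coupling,
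$$P\Big\{\sup_B|M_n^{1/2}\hat h_n-H_n|\ge c(M_n\log n)^{-s/p}\Big\}\to1.$$
Finally, $\bar f_n=4^{-p}$ on $B$, and (3.6) applies because $Y$ is bounded. Its remainder is negligible since $s/p<1/2$. $\square$

Part (a) accounts for the second term of (1.8), and also for the first when $\kappa=1/2$. Part (b) accounts for the first term for the remaining kernels (1.7).

REMARKS. 1. Add to Theorem 3 the bias conditions of Ahmad and Lin: $f$ and $h$ have bounded second derivatives, $k$ has mean zero and a finite second moment, and $na_n^{p+4}\to0$. Taylor's formula gives
$$\sup_B|\bar m_n-m|=O\Big(n^{-1}\sum_{j\le n}a_j^2\Big)=o(n^{-2/(p+4)})=o(M_n^{-1/2}).$$
Hence $\sup_B|M_n^{1/2}(\hat m_n-m)-G_n|\to0$ w.p. 1.

Suppose also that $\operatorname{Var}(Y\mid X=x)$ is continuous and that $n^{-1}\sum_{j\le n}(a_n/a_j)^p\to\alpha$. From (3.1),
$$\operatorname{Var}G_n(x)\to\alpha\,\frac{\operatorname{Var}(Y\mid X=x)}{f(x)}\int k^2(u)\,du.$$
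The covariances at distinct points tend to zero, since $\int k(u)k(u+z)\,du\to0$ as $\|z\|\to\infty$. Restriction to finitely many points thus recovers their Theorem 5 under our conditions. The factor $\alpha$, which equals $1/(1+\gamma p)$ for $a_n=n^{-\gamma}$, is missing from its printed statement.

2. The non-sequential Nadaraya–Watson estimate uses the bandwidth $a_n$ for all $n$ observations. Its sample forms a single block in Lemma 3, with $N=n$ and $a=a_n$, and $nP(|Y|>\tau_{2n})\to0$ by (1.5). Under the conditions of Theorem 3, the same linearization therefore gives, for each $n$, a coupling with the corresponding Gaussian field whose error is $O_P(\varepsilon_n)$. The improvement in the exponents described in the Introduction thus also holds for the classical estimate.
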